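# A FREE LIMIT THEOREM OF HV TYPE: FREE–KUMMER AND FREE–POISSON LIMITS AND CONDENSATION AT ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apply the HV transformation to two free positive random variables, replace the outputs by free copies, and repeat. Suppose that the initial laws have finite means and finite logarithmic moments, and are not both point masses. We prove that the laws obtained after an even number of steps converge to a free–Kummer and a free–Poisson distribution. The limit solves a free entropy maximization problem built from three conserved quantities. There is also a phase transition: for an explicit range of initial data, part of the conserved logarithmic moments is carried off to zero by a vanishing fraction of the spectrum.

## 1. Introduction

The Kac–Bernstein characterization has a dynamical counterpart. Send two independent centered variables to $(X+Y)/\sqrt2$ and $(X-Y)/\sqrt2$, make the outputs independent again, and iterate. The characterization describes the laws for which the second operation changes nothing. The central limit theorem says that these laws attract all others of finite variance. Both statements have free versions, with the semicircle law in place of the Gaussian; see [18] for the first.

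Here we prove such an attraction theorem for a nonlinear map. Hamza and Vallois [14] observed that the involution
$$(x,y)\mapsto(u,v),\qquad u=\frac{y}{1+x},\quad v=x(1+u),$$
preserves independence of suitable Kummer and Gamma variables. This is the HV property. Several nonlinear properties of this kind are known in free probability:

- Szpojankowski proved the free Lukacs property [23] and the free Matsumoto–Yor property [24].
- Piliszek [19] introduced the free–Kummer distribution and proved the free HV property. She also characterized the free–Kummer and free–Poisson laws, among compactly supported laws, by two constant regressions.
- Świeca [22] obtained further regression characterizations of this pair by subordination and Boolean cumulants.

These results concern variables that satisfy a freeness or regression condition exactly. To our knowledge, none of them has been accompanied by a limit theorem. In classical probability, Itoh [17] has studied a related kinetic model with Matsumoto–Yor collisions.

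For free positive $X\sim\mu$ and $Y\sim\nu$ put, as in [19],
$$U=(1+X)^{-1/2}\,Y\,(1+X)^{-1/2},\qquad V=(1+U)^{1/2}\,X\,(1+U)^{1/2},\tag{1.1}$$
and let $T(\mu,\nu)$ be the pair of laws of $U$ and $V$. Our main result, Theorem 5.1, says that $T^{2n}(\mu,\nu)$ converges to a pair of free–Kummer and free–Poisson laws, and it identifies the parameters. We assume that $x+|\log x|$ is integrable for $\mu$ and $\nu$, and that they are not both point masses. They may be discrete or unbounded.

The map $T^2$ conserves three quantities, and the limit laws have three parameters. Nevertheless, the parameters cannot always be found by matching these quantities. Two of them are logarithmic moments, and these may jump in the limit (Corollary 5.2). This resembles the condensation in infinite time of a photon gas [10]. It differs from the classical Kummer–Gamma family, in which the three quantities can always be matched.

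The use of entropy production goes back to Boltzmann. For the central limit theorem see [2, 8], and for its free version see [21, 27]. In our problem the entropy may be $-\infty$ initially. Moreover, since conserved quantities can be lost, an orbit could conceivably drift forever along the family of equilibria. We deal with the first difficulty in Proposition 3.3, and with the second through Lemma 3.5.

Section 3 contains the estimates for $T$, Section 4 describes the equilibria, and Section 5 states the limit theorem. Proofs follow the concluding remarks.

## 2. Preliminaries

Let $(\mathcal A,\varphi)$ be a von Neumann algebra with a faithful normal tracial state. Random variables are self-adjoint operators affiliated with $\mathcal A$. We use the following standard facts; see [5, 11, 13].

**(P1)** Algebraic operations and continuous functional calculus are continuous for convergence in measure. This convergence implies weak convergence of laws.

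**(P2)** Put $n_+(Z)=\varphi(1_{(0,\infty)}(Z))$. Then $n_+(Z+Z')\le n_+(Z)+n_+(Z')$, and $n_+(R^*ZR)=n_+(Z)$ if $R$ has an affiliated inverse. If $Z'\le Z$, the quantile functions are ordered in the same way. Hence, if $Z$ has no atoms and $Z'\le Z$, there is a function $f$ such that $f(Z)\le Z$ and $f(Z)$ has the law of $Z'$. The same holds with $\ge$.

**(P3)** $RR^*$ and $R^*R$ have the same law. If $Z,Z'>0$ have integrable logarithms, then so does $Z^{1/2}Z'Z^{1/2}$, and
$$\varphi\big(\log(Z^{1/2}Z'Z^{1/2})\big)=\varphi(\log Z)+\varphi(\log Z').$$

Let $\mathcal M$ be the set of probability measures $\sigma$ on $(0,\infty)$ with $\int(x+|\log x|)\,d\sigma<\infty$. On pairs of measures, $d$ is the sum of the 1-Wasserstein distances. Convergence in $d$ means weak convergence together with convergence of the means.

### 2.1. Analytical tools

Write $G_Z(\zeta)=\varphi((\zeta-Z)^{-1})$. For free $Z_1,Z_2$ there are analytic maps $\omega_1,\omega_2:\mathbb C^+\to\mathbb C^+$ such that [7, 4]
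$$\varphi\big((\zeta-Z_1-Z_2)^{-1}\,\big|\,Z_j\big)=(\omega_j(\zeta)-Z_j)^{-1},\qquad \omega_1+\omega_2=\zeta+\frac1{G_{Z_1+Z_2}}.\tag{2.1}$$

Suppose that $Z_1,Z_2\ge0$ and $s>0$, and put $g=\varphi((s+Z_1+Z_2)^{-1})$. Let $\zeta\to-s$ in (2.1), and use $0<(s+Z_1+Z_2)^{-1}\le(s+Z_j)^{-1}$. We obtain a number $r$ with $0\le r\le 1/g-s$ such that
$$\varphi\big((s+Z_1+Z_2)^{-1}\,\big|\,Z_1\big)=(s+r+Z_1)^{-1},\qquad G_{Z_2}(r-1/g)=-g.\tag{2.2}$$

Let $Q_\sigma(h)=\sup_x\sigma([x-h,x+h])$. As $h\downarrow0$, this decreases to $Q_\sigma(0)$, the largest mass of an atom. By [6],
$$Q_{\sigma_1\boxplus\sigma_2}(0)\le\big(Q_{\sigma_1}(0)+Q_{\sigma_2}(0)-1\big)_+.\tag{2.3}$$

### 2.2. Free entropy

Put
$$\Sigma(\sigma)=\iint\log|x-y|\,d\sigma\,d\sigma,\qquad \Sigma_\varepsilon(\sigma)=\iint\log(|x-y|\vee\varepsilon)\,d\sigma\,d\sigma.$$
On sets of measures on $[0,\infty)$ with bounded means, $\Sigma_\varepsilon$ is weakly continuous. Hence $\Sigma=\inf_\varepsilon\Sigma_\varepsilon$ is upper semicontinuous there. Also $\Sigma(\sigma)\le2\int x\,d\sigma$.

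For bounded variables, let $\chi$ be Voiculescu's microstates free entropy [26, 16]. If $Z\sim\sigma$, then $\chi(Z)$ equals $\Sigma(\sigma)$ plus a universal constant. If $Z_1,Z_2$ are free, then $\chi(Z_1,Z_2)=\chi(Z_1)+\chi(Z_2)$.

**Proposition 2.1** ([15]; see also [25]). *For bounded self-adjoint $Z_1,Z_2$, the orbital free entropy $\chi_{\rm orb}(Z_1,Z_2)\in[-\infty,0]$ satisfies*
$$\chi(Z_1,Z_2)=\chi_{\rm orb}(Z_1,Z_2)+\chi(Z_1)+\chi(Z_2).$$
*It depends only on the pair of algebras $W^*(Z_1),W^*(Z_2)$. It is upper semicontinuous for convergence of joint moments. It vanishes if and only if $Z_1,Z_2$ are free.*

### 2.3. Free–Kummer and free–Poisson distributions

For $\alpha\ge1$, $\beta\ge0$ and $\gamma>0$ let
$$\Phi_{\alpha,\beta,\gamma}(x)=\gamma x+\beta\log(1+x)-(\alpha-1)\log x .$$
By [20, Chapter I], the functional $\Sigma(\sigma)-\int\Phi_{\alpha,\beta,\gamma}\,d\sigma$ has a unique maximizer among probability measures on $[0,\infty)$. It has compact support and a locally bounded logarithmic potential, so it belongs to $\mathcal M$. A compactly supported $\sigma$ with $\Sigma(\sigma)>-\infty$ is the maximizer if and only if, outside a set of zero capacity,
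$$\Phi_{\alpha,\beta,\gamma}(x)-2\int\log|x-y|\,d\sigma(y)\ \text{ is constant on }\operatorname{supp}\sigma\text{ and not smaller elsewhere.}\tag{2.4}$$

The maximizer is the free–Kummer law $f\mathcal K(\alpha,\beta,\gamma)$ of [19]. For $\beta=0$ it is the free–Poisson law $f\mathrm{Pois}(1/\gamma,\alpha)$, with jump size $1/\gamma$ and rate $\alpha$ [16]. The free–Poisson law exists for every rate $\alpha>0$ and has $R$-transform $\alpha/(\gamma-u)$. It has an atom at $0$ exactly when $\alpha<1$.

For $\alpha,\beta\ge1$ and $\gamma>0$ we write
$$z(\alpha,\beta,\gamma)=\big(f\mathcal K(\alpha,\beta,\gamma),\ f\mathrm{Pois}(1/\gamma,\beta)\big).$$

## 3. Conserved quantities and free entropy under the HV transformation

Given $z=(\mu,\nu)\in\mathcal M^2$, we always take free $X\sim\mu$, $Y\sim\nu$ and define $U,V$ by (1.1). We write $z_n=(\mu_n,\nu_n)=T^nz$. Put
$$E(z)=\varphi(X)+\varphi(Y),\qquad A(z)=\varphi(\log X),\qquad B(z)=\varphi(\log Y)-\varphi(\log(1+X)),$$
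$$S(z)=\Sigma(\mu)+\Sigma(\nu)-\varphi(\log(1+X)),\qquad I(z)=-\chi_{\rm orb}\big((1+U)^{-1},(1+V)^{-1}\big).$$
Thus $I\ge0$, with equality exactly when $U,V$ are free. Moreover $S\le2E$, and $S$ is weakly upper semicontinuous on sets where $E$ is bounded.

**Lemma 3.1.** *The map $T:\mathcal M^2\to\mathcal M^2$ is weakly continuous, $I$ is weakly lower semicontinuous, and*
$$E(Tz)=E(z),\qquad A(Tz)=B(z),\qquad B(Tz)=A(z).\tag{3.1}$$
*For every $s>0$ there is $w(s)\ge1$ such that*
$$\varphi\big(s(s+U)^{-1}\,\big|\,X\big)=(1+X)(w(s)+X)^{-1}.\tag{3.2}$$
*The function*
$$\kappa(z)=\frac{1+\varphi(U)}{w(1)}$$
*is continuous for $d$.*

In particular, if $E(z)\le L$ and $A(z),B(z)\ge-L$, then each component $\sigma$ of each $z_n$ satisfies
$$\int x\,d\sigma\le L,\qquad\int\log x\,d\sigma\ge-L,\qquad\int\log^-x\,d\sigma\le2L.\tag{3.3}$$

**Proposition 3.2.** *If $z\in\mathcal M^2$ and $S(z)>-\infty$, then $S(Tz)\ge S(z)+I(z)$.*

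The next result shows that the entropy becomes finite.

**Proposition 3.3.** *Let $z=(\mu,\nu)\in\mathcal M^2$.*

*(a) If $\mu,\nu$ are not both point masses, then $\mu_n,\nu_n$ have no atoms for all large $n$. If $\mu,\nu$ have no atoms, this holds for all $n$.*

*(b) Suppose that $E(z)\le L$, $A(z),B(z)\ge-L$ and $Q_\mu(h)+Q_\nu(h)\le\vartheta<1$ for some $h>0$. Then each component $\sigma$ of $Tz$ satisfies*
$$\Sigma_\varepsilon(\sigma)-\Sigma(\sigma)\le\frac{c}{|\log\varepsilon|},\qquad0<\varepsilon<\tfrac12,$$
*where $c$ depends only on $L,h,\vartheta$.*

We also need to control both ends of the spectrum. No part of $E$ escapes to infinity.

**Lemma 3.4.** *If the components of $z\in\mathcal M^2$ have no atoms, then $x$ is uniformly integrable with respect to all the measures $\mu_n,\nu_n$.*

The behaviour near zero is governed by $\kappa$. Put
$$A_\varepsilon(z)=\int\log(x\vee\varepsilon)\,d\mu .$$
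This function is continuous for $d$ and decreases to $A(z)$ as $\varepsilon\downarrow0$.

**Lemma 3.5.** *Suppose that the components of $z\in\mathcal M^2$ have no atoms. Let $m-n$ be positive and even, and assume that $\kappa(z_j)\le\kappa_0<1$ for $j=n,n+2,\dots,m-2$. Then, for all $\varepsilon,\delta>0$,*
$$A_\varepsilon(z_m)\le A_\delta(z_n)+\varepsilon\Big(\frac1\delta+\frac1{1-\kappa_0}\Big).$$

## 4. Pairs that produce no entropy

By Section 2.3, for $\alpha,\beta\ge1$ and $\gamma>0$ the pair $z(\alpha,\beta,\gamma)$ is the unique maximizer on $\mathcal M^2$ of
$$\mathcal L_{\alpha,\beta,\gamma}=S-\gamma E+(\alpha-1)A+(\beta-1)B.\tag{4.1}$$

**Proposition 4.1.** *Let $z\in\mathcal M^2$ and $S(z)>-\infty$. Then $I(z)=0$ if and only if $z=z(\alpha,\beta,\gamma)$ for some $\alpha,\beta\ge1$ and $\gamma>0$. In that case $Tz=z(\beta,\alpha,\gamma)$, and*
$$\kappa(z)<1\ \text{ if }\alpha>1,\qquad\kappa(z)=1\ \text{ if }\alpha=1.\tag{4.2}$$

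Apart from (4.2), this is a form of the free HV property and its converse [19, 22]. We include a proof because we need (4.2), and because the limit points of an orbit are not known in advance to be compactly supported. The use of subordination in characterization problems comes from [9].

## 5. Free limit theorem of HV type

### 5.1. The limit theorem

**Theorem 5.1.** *Let $\mu,\nu$ be probability measures on $(0,\infty)$ for which $x+|\log x|$ is integrable. Assume that they are not both point masses, and put $z=(\mu,\nu)$. There is exactly one triple $\alpha\ge1$, $\beta\ge1$, $\gamma>0$ such that $z_\infty=z(\alpha,\beta,\gamma)$ satisfies*
$$\begin{aligned}E(z_\infty)&=E(z),\\ A(z_\infty)&\ge A(z),\quad\text{with equality if }\alpha>1,\\ B(z_\infty)&\ge B(z),\quad\text{with equality if }\beta>1.\end{aligned}\tag{5.1}$$
*For this triple the following hold.*

*(i) In the 1-Wasserstein distance,*
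$$T^{2n}z\to\big(f\mathcal K(\alpha,\beta,\gamma),\,f\mathrm{Pois}(1/\gamma,\beta)\big),\qquad T^{2n+1}z\to\big(f\mathcal K(\beta,\alpha,\gamma),\,f\mathrm{Pois}(1/\gamma,\alpha)\big).$$

*(ii) The sequence $S(T^nz)$ is nondecreasing, is finite for large $n$, and converges to $S(z_\infty)$.*

*(iii) The pair $z_\infty$ is the unique maximizer of $S$ on*
$$\{z'\in\mathcal M^2:\ E(z')\le E(z),\ A(z')\ge A(z),\ B(z')\ge B(z)\}.$$

### 5.2. Condensation at zero

Since $A(z_{2n})=A(z)$, part (i) gives
$$\lim_{\varepsilon\downarrow0}\ \lim_{n\to\infty}\int_{(0,\varepsilon)}\log\frac\varepsilon x\,d\mu_{2n}(x)=A(z_\infty)-A(z).$$
We speak of *condensation* when an inequality in (5.1) is strict. A vanishing fraction of the spectrum then carries a fixed part of a logarithmic moment.

**Corollary 5.2.** *In the setting of Theorem 5.1, define $\rho>1$ and $A_c$ by*
$$E(z)=\frac{(\rho^2-1)(5\rho-1)}{8\rho},\qquad A_c=\log\frac{\rho-1}{2}-\frac{\rho+1}{2\rho}.$$
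*Then $\alpha=\beta=1$ if and only if $\max\{A(z),B(z)\}\le A_c$. In that case*
$$\gamma=\frac2{\rho(\rho-1)},\qquad A(z_\infty)=B(z_\infty)=A_c,$$
*so the limit depends on $E(z)$ only.*

For example, take $\mu=\nu=\frac12(\delta_{1/100}+\delta_1)$. Then $B(z)<A(z)<-2.3$, while $A_c>-1.9$. Both logarithmic moments jump, although the initial laws are supported away from zero.

Condensation also forces slow convergence.

**Corollary 5.3.** *In the setting of Theorem 5.1, suppose that $A(z_\infty)>A(z)$ and $\int x^{-1}d\mu<\infty$. Let $D_n$ be the Kolmogorov distance between $\mu_{2n}$ and its limit. Then $nD_n\to\infty$.*

## 6. Concluding remarks

The iteration has a simple matrix model. Take two positive definite $N\times N$ matrices with uniformly bounded norms and limiting spectral laws $\mu,\nu$ as in Theorem 5.1. At each step, conjugate the second matrix by a new Haar unitary and apply (1.1). By asymptotic freeness, the spectral laws after $n$ steps tend to $T^n(\mu,\nu)$ as $N\to\infty$. Theorem 5.1 describes the subsequent limit in $n$.

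Piliszek [19] asks whether independence characterizations always have free analogues. For the maximum entropy description of the HV laws, the analogy holds only in part. In the coordinates $(x,u)$, the classical Kummer–Gamma pairs have densities proportional to
$$x^{a-1}u^{b-1}e^{-c(x+u+xu)},\qquad a,b,c>0.$$
This is a regular exponential family. By [1, Chapter 9], it contains a member with the same $(E,A,B)$ as any given $z$ in Theorem 5.1. In the free case, whenever condensation occurs, parts (ii) and (iii) show that $S$ has no maximizer among pairs with these exact values of $(E,A,B)$.

We have not treated laws with an atom at $0$, and we prove no upper bound on the distance to the limit. It would be interesting to know whether convergence is exponential when $\alpha,\beta>1$ and the initial laws have compact support in $(0,\infty)$.

## 7. Proofs of Sec. 3

Put $C=(1+X)^{-1/2}$ and $D=X^{1/2}C$, so that $C^2+D^2=1$. By (P3),
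$$U=CYC,\qquad V\ \text{ has the law of }\ X^{1/2}(1+U)X^{1/2}=X+DYD.\tag{7.1}$$

### 7.1. Proof of Lemma 3.1

Formula (7.1) gives $\varphi(U)+\varphi(V)=E(z)$. By (P3),
$$\varphi(\log U)=B(z),\qquad \varphi(\log V)=A(z)+\varphi(\log(1+U)).$$
This proves (3.1) and shows that $Tz\in\mathcal M^2$.

A weakly convergent sequence of pairs can be realized by applying their quantile functions to two fixed free uniform variables. Then $X$ and $Y$ converge in measure, and by (P1) so do $U$ and $V$. Hence $T$ is weakly continuous. The joint moments of the contractions $(1+U)^{-1}$ and $(1+V)^{-1}$ converge, so $I$ is lower semicontinuous by Proposition 2.1.

Next, $C(s+U)^{-1}C=(s+sX+Y)^{-1}$. Apply (2.2) with $Z_1=sX$ and $Z_2=Y$, and call the resulting numbers $r(s)$ and $g(s)$. This gives (3.2), together with
$$w(s)=1+\frac{r(s)}s,\qquad\varphi\big(s(s+U)^{-1}\big)=1-r(s)g(s).\tag{7.2}$$
Here $g(s)=\varphi((s+sX+Y)^{-1})>0$. Thus $w(1)$ is weakly continuous in $z$. Since $\varphi(U)=\varphi(C^2)\varphi(Y)$, the function $\kappa$ is continuous for $d$. ∎

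### 7.2. Proof of Proposition 3.2

Let $Z_1,Z_2$ be bounded, and let $f$ be a positive continuous function, bounded away from $0$ and $\infty$. Then
$$\chi\big(Z_1,f(Z_1)Z_2f(Z_1)\big)=\chi(Z_1,Z_2)+2\varphi(\log f(Z_1)).\tag{7.3}$$
This follows from the change of variables argument of [26]. On pairs of $N\times N$ Hermitian matrices, the bijection $(a,b)\mapsto(a,f(a)bf(a))$ has Jacobian $\det f(a)^{2N}$. Approximate $f$ and $\log f$ by polynomials. The bijection then sends sufficiently accurate norm-bounded microstates of $(Z_1,Z_2)$ to norm-bounded microstates of the new pair, with any prescribed accuracy. On these microstates, $N^{-2}$ times the logarithm of the Jacobian is close to $2\varphi(\log f(Z_1))$. This gives $\ge$ in (7.3), and using $1/f$ gives $\le$.

Suppose first that $\mu,\nu$ have compact support. Applying (7.3) twice, we get
$$\chi(U,V)=\chi(X)+\chi(Y)-\varphi(\log(1+X))+\varphi(\log(1+U)),$$
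which is finite. By Proposition 2.1, the left side equals $\chi(U)+\chi(V)-I(z)$. Hence $S(Tz)=S(z)+I(z)$.

In general, let $z^{(k)}$ be obtained by conditioning $\mu$ and $\nu$ on $[1/k,k]$. Since $S(z)$ is finite, dominated convergence gives $S(z^{(k)})\to S(z)$. The numbers $E(Tz^{(k)})=E(z^{(k)})$ are bounded. By Lemma 3.1 and the upper semicontinuity of $S$,
$$S(Tz)\ge\limsup_kS(Tz^{(k)})\ge S(z)+I(z).\qquad∎$$

### 7.3. Proof of Proposition 3.3

**Step 1: reduction to free sums.** If $\sigma$ is the law of $U$, put $k(t)=1+t$ and $l(t)=0$. If $\sigma$ is the law of $V$, put $k(t)=1+1/t$ and $l(t)=1+t$. For $x>0$ let
$$H_x=Y+f_x(X),\qquad f_x=l-xk.$$
In the first case $U-x=CH_xC$, and in the second $X+DYD-x=DH_xD$. By (P2), applied to both signs,
$$\sigma((x,\infty))=n_+(H_x),\qquad\sigma(\{x\})=\varphi(1_{\{0\}}(H_x)).\tag{7.4}$$
In both cases $f_x$ is monotone on $(0,\infty)$, and $|f_x'|\ge x\wedge1$.

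Put $\Delta(z)=2-Q_\mu(0)-Q_\nu(0)$. By (2.3) and (7.4), $Q_\sigma(0)\le(1-\Delta(z))_+$. Therefore
$$\Delta(Tz)\ge2\min\{1,\Delta(z)\}.$$
This proves (a).

**Step 2: a density bound.** We need a quantitative form of the boundedness of free convolutions studied in [3]. Let $Z_j\sim\sigma_j$ be free, with $Q_{\sigma_1}(h)+Q_{\sigma_2}(h)\le\vartheta<1$. We claim that
$$|G_{Z_1+Z_2}(\zeta)|\le\frac1{h(1-\sqrt\vartheta)},\qquad\zeta\in\mathbb C^+.\tag{7.5}$$

Write $G=G_{Z_1+Z_2}(\zeta)$ and $F=1/G$. By (2.1), $G=\int(\omega_j-t)^{-1}d\sigma_j$. Taking imaginary parts gives
$$\int|\omega_j-t|^{-2}d\sigma_j=|G|^2\,\frac{\operatorname{Im}F}{\operatorname{Im}\omega_j}.$$
Split the integral for $G$ at $|t-\operatorname{Re}\omega_j|=h$, and apply the Cauchy–Schwarz inequality to the inner part:
$$|G|\le\frac1h+|G|\Big(Q_{\sigma_j}(h)\frac{\operatorname{Im}F}{\operatorname{Im}\omega_j}\Big)^{1/2}.$$
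If $h|G|\le1$, then (7.5) is clear. Otherwise
$$\Big(1-\frac1{h|G|}\Big)^2\operatorname{Im}\omega_j\le Q_{\sigma_j}(h)\operatorname{Im}F.$$
Add these inequalities for $j=1,2$, and use $\operatorname{Im}(\omega_1+\omega_2)>\operatorname{Im}F$. This proves (7.5).

Apply (7.5) to $Y$ and $f_x(X)$, with $h(x\wedge1)$ in place of $h$. It follows that $H_x$ has a density bounded by $c_1/(x\wedge1)$. Here and below, constants depend only on $L,h,\vartheta$.

**Step 3: logarithmic energy.** Let $0<\varepsilon<1/2$, $\eta=\varepsilon/(x+\varepsilon)$ and $P=Y+l(X)$. Then $P\ge0$, $\varphi(P)\le1+L$ and
$$(1-\eta)H_{x+\varepsilon}=H_x-\eta P.$$
For $K>0$, (P2) gives
$$n_+(H_x-\eta K)\le n_+(H_{x+\varepsilon})+n_+(P-K).$$
By (7.4) and Step 2,
$$\sigma((x,x+\varepsilon])\le\frac{c_1\varepsilon K}{x(x\wedge1)}+\frac{1+L}K.$$
For $x\ge\varepsilon^{1/4}$ and $K=\varepsilon^{-1/4}$, the right side is at most $c_2\varepsilon^{1/4}$.

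The measure $\sigma$ has no atoms, by Step 1. Distinguishing whether $\min(x,y)\ge\varepsilon^{1/4}$, and using (3.3), we obtain
$$(\sigma\otimes\sigma)(|x-y|\le\varepsilon)\le2c_2\varepsilon^{1/4}+\sigma\big((0,2\varepsilon^{1/4}]\big)^2\le\frac{c}{\log^2\varepsilon}.$$
Finally,
$$\Sigma_\varepsilon(\sigma)-\Sigma(\sigma)=\int_0^\varepsilon(\sigma\otimes\sigma)(|x-y|\le t)\,\frac{dt}t\le\frac c{|\log\varepsilon|}.\qquad∎$$

### 7.4. Proof of Lemma 3.4

Let $\hat X,\hat Y$ be bounded functions of $X,Y$ respectively, with $0\le\hat X\le X$ and $0\le\hat Y\le Y$. Put
$$\hat U=C\hat YC\le U,\qquad\hat V=\hat X+D\hat YD\le X+DYD,$$
where $C,D$ are still defined from $X$. Then
$$\varphi(\hat U)+\varphi(\hat V)=\varphi(\hat X)+\varphi(\hat Y).\tag{7.6}$$
For free $a,b$ we have $\varphi(abab)=\varphi(a)^2\varphi(b^2)+\operatorname{Var}(a)\varphi(b)^2$. With $p=\varphi(C^2)$ and $L$ as in (3.3), this gives
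$$\varphi(\hat U^2)\le p^2\varphi(\hat Y^2)+L^2,\qquad\varphi(\hat V^2)\le\varphi(\hat X^2)+(1-p)^2\varphi(\hat Y^2)+L^2.$$

Jensen's inequality gives $p\ge1/(1+L)$ and $1-p\ge e^{-L}/(1+L)$. Thus $p(1-p)\ge\delta$ for some $\delta>0$ depending only on $L$, and so $p^2+(1-p)^2\le1-2\delta$. Consequently
$$(1+\delta)\varphi(\hat U^2)+\varphi(\hat V^2)\le\frac{(1+\delta)\varphi(\hat X^2)+\varphi(\hat Y^2)}{1+\delta}+3L^2.\tag{7.7}$$

By (P2) and Proposition 3.3(a), the laws of $\hat U,\hat V$ can be realized by functions of the next free pair, lying below that pair. We can therefore iterate the construction, with the same $L$ and $\delta$.

Given $\varepsilon>0$, start with truncations for which $\varphi(X-\hat X)+\varphi(Y-\hat Y)\le\varepsilon$. By (3.1) and (7.6), this inequality persists at every step. By (7.7), the second moments of the smaller variables stay below a constant $M_\varepsilon$. Hence
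$$\sup_n\int(x-K)_+\,d(\mu_n+\nu_n)\le\varepsilon+2M_\varepsilon/K .$$
Let $K\to\infty$ and then $\varepsilon\to0$. ∎

### 7.5. Proof of Lemma 3.5

We first follow two steps of the iteration. Let $\tilde X\ge X$ be a function of $X$ such that $\log\tilde X$ and $\tilde X^{-1}$ are integrable. Keeping $U$ unchanged, put
$$\tilde V=(1+U)^{1/2}\tilde X(1+U)^{1/2}\ge V.$$
By (3.2) with $s=1$,
$$\varphi(\tilde V^{-1})=\varphi\Big(\tilde X^{-1}\frac{1+X}{w(1)+X}\Big)\le\frac{\varphi(\tilde X^{-1})+1}{w(1)}.$$

Let $X',Y'$ be free, with the laws of $U,V$. By (P2), some function $\tilde Y'\ge Y'$ of $Y'$ has the law of $\tilde V$. Then
$$\tilde X'':=(1+X')^{-1/2}\tilde Y'(1+X')^{-1/2}\ \ge\ X'':=(1+X')^{-1/2}Y'(1+X')^{-1/2},$$
and $X''\sim\mu_2$. By freeness, $\varphi((\tilde X'')^{-1})=(1+\varphi(U))\varphi(\tilde V^{-1})$. Together with (P3), this yields
$$\varphi(\log\tilde X'')=\varphi(\log\tilde X),\qquad\varphi\big((\tilde X'')^{-1}\big)\le\kappa(z)\big(\varphi(\tilde X^{-1})+1\big).\tag{7.8}$$
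By (P2) we may replace $\tilde X''$ by a function of $X''$ and repeat.

Start this procedure at time $n$ with $\tilde X_n=X_n\vee\delta$, where $X_n\sim\mu_n$. At time $m$ we obtain $\tilde X_m\ge X_m\sim\mu_m$, a function of $X_m$, with
$$\varphi(\log\tilde X_m)=A_\delta(z_n),\qquad\varphi(\tilde X_m^{-1})\le\frac1\delta+\frac1{1-\kappa_0}.$$
It remains to apply $\varphi$ to
$$\log(X_m\vee\varepsilon)\le\log(\tilde X_m\vee\varepsilon)\le\log\tilde X_m+\varepsilon\tilde X_m^{-1}.\qquad∎$$

## 8. Proofs of Sec. 4

### 8.1. Proof of Proposition 4.1

Let $z=z(\alpha,\beta,\gamma)$. By (3.1) and Proposition 3.2,
$$\max\mathcal L_{\beta,\alpha,\gamma}\ge\mathcal L_{\beta,\alpha,\gamma}(Tz)\ge\max\mathcal L_{\alpha,\beta,\gamma}+I(z).$$
Exchanging $\alpha$ and $\beta$ shows that the two maxima are equal. Hence $I(z)=0$ and $Tz=z(\beta,\alpha,\gamma)$.

Conversely, assume that $S(z)>-\infty$ and that $U,V$ are free.

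**Step 1: a functional equation.** For $s,t>0$ put
$$p(t)=\varphi\big(t(t+X)^{-1}\big),\qquad q(s)=\varphi\big(s(s+U)^{-1}\big),$$
$$M(s,t)=\varphi\big(t(t+X)^{-1}\,s(s+U)^{-1}\big).$$
By (3.2) and the resolvent identity,
$$(w-t)M=t\,\varphi\Big(\frac{1+X}{t+X}-\frac{1+X}{w+X}\Big)=p+t(1-p-q),$$
where $w=1+r(s)/s$.

The map (1.1) is an involution, so the same argument applies to the free pair $(U,V)$. It gives a function $\tilde w=1+\tilde r(t)/t$ with
$$(\tilde w-s)M=q+s(1-p-q).$$
Eliminating $M$, we find
$$p(t)r(s)-q(s)\tilde r(t)=w\big(q+s(1-q)\big)-\tilde w\big(p+t(1-p)\big).$$

The right side is a function of $s$ minus a function of $t$. Taking differences in both variables gives
$$\big(p(t)-p(t')\big)\big(r(s)-r(s')\big)=\big(q(s)-q(s')\big)\big(\tilde r(t)-\tilde r(t')\big).$$
Since $p$ and $q$ are strictly increasing, there are real constants $\theta,a,b$ with
$$r=\theta q+b,\qquad\tilde r=\theta p+a.\tag{8.1}$$
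Substituting back separates the variables. For some constant $c$,
$$\tilde w\big(p+t(1-p)\big)+bp=c=w\big(q+s(1-q)\big)+aq.\tag{8.2}$$

**Step 2: the laws of $Y$ and $V$.** By (7.2) and (8.1), $r(1+\theta g)=\theta+b$. The point $\zeta=r-1/g\le-s$ depends continuously on $s$. So (2.2) shows that, for all sufficiently negative $\zeta$,
$$\zeta=\frac1{G_Y(\zeta)}+\frac{\theta+b}{1-\theta G_Y(\zeta)}.$$
By the inverse function theorem, $G_Y$ extends analytically to infinity. Thus $Y$ is bounded and has $R$-transform $(\theta+b)/(1-\theta u)$.

Its mean $\theta+b$ and its variance $\theta(\theta+b)$ are positive, so $\theta>0$. Hence $Y\sim f\mathrm{Pois}(1/\gamma,\beta)$ with $\gamma=1/\theta$ and $\beta=1+b\gamma$. In the same way, $V\sim f\mathrm{Pois}(1/\gamma,\alpha)$ with $\alpha=1+a\gamma$. Neither law has an atom at $0$, so $\alpha,\beta\ge1$.

**Step 3: the law of $X$.** Put $G=G_X$ and $\Phi=\Phi_{\alpha,\beta,\gamma}$. With $t=-\zeta$ and $p=\zeta G(\zeta)$, the first equation in (8.2) becomes
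$$G^2-\Phi'G+\frac{\gamma(\zeta+c-a)}{\zeta(1+\zeta)}=0.$$
The function $\Psi=\zeta(1+\zeta)(\Phi'-2G)$ is analytic on $\mathbb C\setminus[0,\infty)$ and real on the negative axis. By the last equation, $\Psi^2$ is a real quartic polynomial with leading coefficient $\gamma^2$.

We have $\Psi(-1)=-\beta<0$, while $\Psi(\zeta)\to+\infty$ as $\zeta\to-\infty$. So $\Psi$ has a zero $x_0<-1$, and
$$\Psi^2=\gamma^2(\zeta-x_0)^2P(\zeta),$$
where $P$ is a monic real quadratic that is nonnegative on $(-\infty,0]$. By Stieltjes inversion, $\mu$ has the density
$$\frac{\gamma(x-x_0)\sqrt{(-P(x))_+}}{2\pi x(1+x)}.$$
Therefore $P$ has roots $0\le x_1<x_2$, and
$$\Phi'(\zeta)-2G(\zeta)=\frac{\gamma(\zeta-x_0)}{\zeta(1+\zeta)}\sqrt{(\zeta-x_1)(\zeta-x_2)},$$
where the square root is asymptotic to $\zeta$.

On $(0,\infty)$, the real part of this expression is the derivative of the function in (2.4). It is negative on $(0,x_1)$, zero on $(x_1,x_2)$ and positive on $(x_2,\infty)$. So (2.4) holds, and $\mu=f\mathcal K(\alpha,\beta,\gamma)$.

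**Step 4: the value of $\kappa$.** At $s=1$, the second equation in (8.2) reads $c=w(1)+aq(1)$. As $s\to\infty$, we have $q\to1$, $w\to1$ and $s(1-q)\to\varphi(U)$. Hence $c=1+\varphi(U)+a$. Subtracting,
$$w(1)-\big(1+\varphi(U)\big)=\frac{\alpha-1}\gamma\,\big(1-q(1)\big).$$
Since $q(1)<1$, this proves (4.2). ∎

## 9. Proofs of Sec. 5

### 9.1. Proof of Theorem 5.1

**Step 1: all limit points are equilibria.** Replacing $z$ by an even iterate does not change $E,A,B$. By Proposition 3.3, we may therefore assume that no $\mu_n$ or $\nu_n$ has atoms and that $S(z)>-\infty$.

By Lemma 3.4, the $d$-closure $\mathcal C$ of $\{z_n\}$, taken among pairs of measures on $[0,\infty)$, is compact. By (3.3) and Fatou's lemma, $\mathcal C\subset\mathcal M^2$. On $\mathcal C$ the weak topology coincides with that of $d$. So $T$ maps $\mathcal C$ continuously into itself.

By Proposition 3.2 and the bound $S\le2E$, the sequence $S(z_n)$ increases to a finite limit $S_\infty$, and $I(z_n)\to0$. Let $\Omega$ be the set of limit points of $(z_{2n})$. By semicontinuity, every $\xi\in\Omega$ satisfies $I(\xi)=0$ and $S(\xi)\ge S_\infty$.

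Proposition 4.1 now shows that $\xi=z(\alpha_\xi,\beta_\xi,\gamma_\xi)$ and $T^2\xi=\xi$. By compactness,
$$d(z_{2n+2},z_{2n})\to0.\tag{9.1}$$
Also $E(\xi)=E(z)$, since $E$ is continuous for $d$.

**Step 2: the entropy is constant on $\Omega$.** Let $z_{n_k}\to\xi$ with $n_k$ even. Then $z_{n_k+1}\to T\xi$, whose components have no atoms. So the distribution functions converge uniformly, and the pairs $z_{n_k+1}$, for large $k$, satisfy the assumptions of Proposition 3.3(b) with common $L,h,\vartheta$.

Hence $\Sigma_\varepsilon\to\Sigma$ uniformly on the components of the pairs $z_{n_k+2}$. These pairs converge to $\xi$, and $\Sigma_\varepsilon$ is continuous. Thus $S(\xi)=S_\infty$.

**Step 3: there is only one limit point.** Put $\lambda_0(\xi)=\alpha_\xi-1$ and $\lambda_1(\xi)=\beta_\xi-1$, and let
$$J(\xi)=\{j\in\{0,1\}:\lambda_j(\xi)>0\}.$$
By (4.2), $j\in J(\xi)$ if and only if $\kappa(T^j\xi)<1$.

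Recall that $B=A\circ T$, and that $S$ and $E$ are constant on $\Omega$. Each $\xi'\in\Omega$ is the unique maximizer of its own functional (4.1). Therefore
$$\sum_{j\in J(\xi')}\lambda_j(\xi')\big(A(T^j\xi)-A(T^j\xi')\big)<0\qquad\text{for all distinct }\xi,\xi'\in\Omega.\tag{9.2}$$

Suppose that $\Omega$ has more than one point. Choose $\xi\in\Omega$ for which $J(\xi)$ has the largest cardinality. By continuity, there are $R>0$ and $\kappa_0<1$ such that
$$\kappa(T^jy)\le\kappa_0\qquad\text{whenever }j\in J(\xi),\ y\in\mathcal C,\ d(y,\xi)\le R.\tag{9.3}$$
Take $R$ so small that some point of $\Omega$ lies at distance greater than $R$ from $\xi$.

Choose even times $n_k\to\infty$ with $z_{n_k}\to\xi$. Let $m_k$ be the first even time after $n_k$ with $d(z_{m_k},\xi)>R$. Along a subsequence, $z_{m_k}\to\xi'\in\Omega$. By (9.1), $d(\xi',\xi)=R$. So (9.3) gives $J(\xi)\subset J(\xi')$, and the choice of $\xi$ gives $J(\xi')=J(\xi)$.

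For $j\in J(\xi)$, apply Lemma 3.5 between the times $n_k+j$ and $m_k+j$, and let $k\to\infty$:
$$A_\varepsilon(T^j\xi')\le A_\delta(T^j\xi)+\varepsilon\Big(\frac1\delta+\frac1{1-\kappa_0}\Big).$$
Let $\varepsilon\to0$ and then $\delta\to0$. We get $A(T^j\xi')\le A(T^j\xi)$ for every $j\in J(\xi')$, which contradicts (9.2).

Hence $\Omega$ consists of a single point $z_\infty=z(\alpha,\beta,\gamma)$. This proves (i) and (ii) for this triple.

**Step 4: the conditions (5.1).** We already know that $E(z_\infty)=E(z)$. The function $A=\inf_\varepsilon A_\varepsilon$ is upper semicontinuous, so $A(T^jz_\infty)\ge A(T^jz)$ for $j=0,1$.

Let $j\in J(z_\infty)$. There are $\kappa_0<1$ and an even $n$ such that $\kappa(z_{m+j})\le\kappa_0$ for all even $m\ge n$. Apply Lemma 3.5 between $n+j$ and $m+j$. Let $m\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$. We obtain
$$A(T^jz_\infty)\le A(z_{n+j})=A(T^jz).$$
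This proves (5.1).

**Step 5: the variational problem and uniqueness.** Take any triple satisfying (5.1), and let $\xi$ be the corresponding pair. For $z'$ in the set described in (iii), the conditions (5.1) give
$$S(z')-S(\xi)\le\mathcal L_{\alpha,\beta,\gamma}(z')-\mathcal L_{\alpha,\beta,\gamma}(\xi).$$
The right side is negative unless $z'=\xi$. This proves (iii), and shows that all triples satisfying (5.1) give the same pair.

By (2.4), the potentials $\Phi$ of two such triples differ by a constant on an uncountable subset of $(0,\infty)$. By analyticity they do so everywhere, so the triples are equal. ∎

### 9.2. Proof of Corollary 5.2

Every $\gamma>0$ can be written uniquely as $2/(\rho(\rho-1))$ with $\rho>1$. Put $\ell=\rho^2-1$ and
$$G(\zeta)=\frac12\left[\gamma+\frac1{1+\zeta}-\sqrt{\frac{\zeta-\ell}\zeta}\,\Big(\gamma+\frac1{\rho(1+\zeta)}\Big)\right].$$
This function has no pole at $-1$ and is asymptotic to $1/\zeta$. It is the Cauchy transform of the probability density
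$$\frac1{2\pi}\sqrt{\frac{\ell-x}x}\,\Big(\gamma+\frac1{\rho(1+x)}\Big),\qquad0<x<\ell .$$
The function $\Phi_{1,1,\gamma}'-2\operatorname{Re}G$ vanishes on $(0,\ell)$ and is positive on $(\ell,\infty)$. By (2.4), this is the density of $f\mathcal K(1,1,\gamma)$.

Let $\sigma_1=f\mathrm{Pois}(\ell/4,1)$, let $\sigma_3$ be the arcsine law on $[0,\ell]$, and let $d\sigma_2=\rho(1+x)^{-1}d\sigma_3$. Then
$$f\mathcal K(1,1,\gamma)=\frac{\rho+1}{2\rho}\,\sigma_1+\frac12\,\sigma_2-\frac1{2\rho}\,\sigma_3 .$$
Under $\sigma_2$, the variable $x/(1+x)$ has the arcsine law on $[0,\ell/\rho^2]$. Standard integrals give the following values.

| | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ |
|---|---|---|---|
| mean of $x$ | $\ell/4$ | $\rho-1$ | $\ell/2$ |
| mean of $\log x$ | $\log(\ell/4)-1$ | $\log\frac{\rho-1}{\rho+1}$ | $\log(\ell/4)$ |

The second component of $z(1,1,\gamma)$ has mean $1/\gamma$. We obtain
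$$E(z(1,1,\gamma))=\frac{(\rho^2-1)(5\rho-1)}{8\rho},\qquad A(z(1,1,\gamma))=\log\frac{\rho-1}2-\frac{\rho+1}{2\rho}.$$
The first expression increases from $0$ to $\infty$ as $\rho$ runs over $(1,\infty)$. By Proposition 4.1, $T$ fixes $z(1,1,\gamma)$, so $B=A$ at this pair. Thus $(1,1,\gamma)$ satisfies (5.1) exactly under the stated conditions. ∎

### 9.3. Proof of Corollary 5.3

By (5.1) we have $\alpha=1$, so $\kappa(z_{2n})\to1$ by (4.2). Put $M_n=\int x^{-1}d\mu_{2n}$. Use (7.8) with $\tilde X=X$. No rearrangement is needed in this case, so atoms are allowed. We get
$$M_{n+1}\le\kappa(z_{2n})(M_n+1).$$
Hence $e^{-\eta n}M_n\to0$ for every $\eta>0$.

For $0<\varepsilon<1$ we have $A_\varepsilon(z_{2n})\le A(z)+\varepsilon M_n$. Let $F_n$ and $F$ be the distribution functions of $\mu_{2n}$ and of its limit. Splitting the integral at $1/\varepsilon$ and using Markov's inequality,
$$A_\varepsilon(z_\infty)-A_\varepsilon(z_{2n})=\int_\varepsilon^\infty\big(F_n(x)-F(x)\big)\frac{dx}x\le2D_n\log\frac1\varepsilon+\varepsilon E(z).$$
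Since $A(z_\infty)\le A_\varepsilon(z_\infty)$, the choice $\varepsilon=e^{-\eta n}$ gives
$$\liminf_{n\to\infty}nD_n\ge\frac{A(z_\infty)-A(z)}{2\eta}.$$
Let $\eta\to0$. ∎
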